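\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\eps{\varepsilon}
\def\x{\mathbf x}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Residual Methods for Generalized Inverse Mixed Variational Inequality Problems: An Exponential Lower Bound in High Dimension and a Predefined-Time Stable System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized inverse mixed variational inequality problem (GIMVIP) asks for $\bar w\in\R^d$ with
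\[
F(\bar w)\in\Omega,\qquad \langle h(\bar w),v-F(\bar w)\rangle+g(v)-g(F(\bar w))\ge0\quad\forall v\in\Omega .
\]
Recent dynamical systems for this problem are driven by its proximal residual, and their convergence is proved under smallness conditions on the data. We determine the cost of removing these conditions. Let $\Omega$ and $g$ be closed and convex, let $h$ be $\alpha$-Lipschitz and $\lambda$-strongly monotone, let $F$ be $1/\beta$-cocoercive, and let $(F,h)$ be a $\mu$-strongly monotone couple. Put $\kappa=\alpha/\lambda$ and $Q=\alpha\beta/\mu$. For large $Q$, in the worst case over all dimensions, reducing the distance to the solution by a factor $\eps\le1/4$ takes
\[
\big(1+Q^{1/3}/\kappa\big)^{\Theta(\kappa)}\log(1/\eps)
\]
evaluations of the residual, if $F$ and $h$ are accessed in no other way. For $\kappa\ge Q^{1/3}$ this is $\exp(\Theta(Q^{1/3}))\log(1/\eps)$.

The lower bound holds for randomized methods that know $\Omega$ and $g$ and choose the proximal parameter adaptively. The upper bound is attained by the forward Euler discretization of a chain of filters which, with a suitable gain, is predefined-time stable without any smallness condition. If $h$ can also be evaluated, the cost is polynomial in $\kappa$ and $Q$.
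\end{abstract}

\section{Introduction}

We work in $\R^d$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\Omega\subset\R^d$ be nonempty, closed and convex, let $g:\Omega\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $F,h:\R^d\to\R^d$. The \emph{generalized inverse mixed variational inequality problem} (GIMVIP) is to find $\bar w$ such that
\begin{equation}\label{P}
F(\bar w)\in\Omega,\qquad \langle h(\bar w),v-F(\bar w)\rangle+g(v)-g(F(\bar w))\ge0\quad\forall v\in\Omega .
\end{equation}
Mixed variational inequalities are the case $F=I$, and inverse mixed variational inequalities are the case $h=I$. For each $\gamma>0$, the solutions of \eqref{P} are the zeros of the \emph{residual}
\begin{equation}\label{res}
\Xi_\gamma(w)=F(w)-\prox_\Omega^{\gamma g}\big(F(w)-\gamma h(w)\big).
\end{equation}

Several dynamical systems have been built on this map. Tangkhawiwetkul \cite{Tang} proved exponential stability of the first-order residual flow. Tran \cite{Tran1} inserted scalar gains, $\dot w=-\tau(w)\Xi_1(w)$, to obtain finite-time, fixed-time and predefined-time stability, and studied the associated Euler schemes. Systems of second and third order followed in \cite{Tran2,Tran3}. Smith and Jalilzadeh \cite{SJ} analyzed residual feedback for general variational inequalities under monotonicity-type hypotheses on the residual itself. In all these methods, $F$ and $h$ enter through the residual.

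Assumption (A) of \cite{Tran1} has a structural part and a quantitative part. The structural part says that $h$ is $\alpha$-Lipschitz and $\lambda$-strongly monotone, $F$ is $1/\beta$-cocoercive, and $(F,h)$ is a $\mu$-strongly monotone couple. The quantitative part consists of the smallness conditions
\begin{equation}\label{small}
\sqrt{\alpha^2+\beta^2-2\mu}+\sqrt{1-2\lambda+\alpha^2}<1,\qquad \sqrt{\alpha^2+\beta^2-2\mu}<1/\beta .
\end{equation}
The papers \cite{Tran2,Tran3} impose an inequality of a similar kind, and \cite{Tran1} proposes relaxing its assumptions as future work. The structural part alone makes \eqref{P} uniquely solvable. One may therefore hope that a better gain, more inertia or a tuned $\gamma$ would remove \eqref{small} at a moderate price.

We show that \eqref{small} can be removed, but that the price is exponential. Put
\begin{equation}\label{E}
\kappa=\frac\alpha\lambda,\qquad Q=\frac{\alpha\beta}\mu,\qquad E=\kappa\log\Big(1+\frac{Q^{1/3}}\kappa\Big).
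\end{equation}
Let $\mathcal N(\eps)$ be the least number of residual evaluations that suffices, in every dimension and under the structural assumptions, to reduce the distance to the solution by the factor $\eps$. Our main result (Theorems \ref{lower} and \ref{upper}) is that, for $Q\ge8000$ and $0<\eps\le1/4$,
\begin{equation}\label{main}
\tfrac18\,e^{E/20}\log(1/\eps)-1\ \le\ \mathcal N(\eps)\ \le\ e^{CE}\log(1/\eps),
\end{equation}
where $C$ is an absolute constant. As $Q\to\infty$, the cost per digit is thus $\exp(\Theta(Q^{1/3}))$ if $\kappa\ge Q^{1/3}$, and $Q^{\Theta(\kappa)}$ if $\kappa$ is fixed.

The lower bound covers every randomized method that sees $F$ and $h$ only through \eqref{res}, and hence every explicit discretization of the systems above. It uses affine problems whose dimension grows with the number of evaluations. The upper bound holds for nonlinear problems. It comes from a residual-driven system that is predefined-time stable under the structural assumptions alone (Theorem \ref{predef}). The cube root is due to cocoercivity: if $F$ is only monotone and $\beta$-Lipschitz, it becomes a square root (Theorem \ref{mono}). We also show that the systems of \cite{Tran1} can fail in $\R^4$ once the bound $1$ in \eqref{small} is replaced by any larger number.

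To our knowledge, the lower bounds previously available for this class are those inherited from convex minimization, strongly monotone saddle problems and positive definite linear systems \cite{NY,ZHZ,DEM}. They are polynomial in the condition numbers. Solvability and implicit methods for monotone couples are studied in \cite{PY,He} and more recently in \cite{LDT}. The implicit methods invert a map built from the operators, so they use more than the residual. Proposition \ref{withh} records that this classical route has polynomial cost. Passing to the residual therefore causes an exponential loss.

The linear algebra in our lower bound has close predecessors. Freund \cite{Freund} pointed out that real forms of complex linear systems can have spectra that are very unfavorable to Krylov methods, and potential theory quantifies such effects \cite{DTT}. Chewi et al.\ \cite{Chewi} reduced adaptive matrix--vector algorithms to block Krylov methods. Derezi\'nski, Epperly and Meyer \cite{DEM} proved that general linear systems are hard without the transpose. Closest to us, Chen et al.\ \cite{CEMMU} bounded the transpose-free complexity of normal systems from below by the degree of a filter polynomial, and estimated that degree for polar rectangles. Lemmas \ref{poly} and \ref{krylov} are variants of these results, proved here in the form we need. The new ingredients are the embedding of such systems into GIMVIPs with all the required monotonicity properties, and the nonlinear upper bound with the same exponent up to a constant factor.

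Section \ref{s2} fixes the model and estimates the residual. Section \ref{s3} proves the lower bound. Section \ref{s4} constructs the predefined-time stable system, and Section \ref{s5} discretizes it. Section \ref{s6} gives the four-dimensional example, and Section \ref{s7} concludes.

\section{Preliminaries}\label{s2}

\subsection{Notions and auxiliary results}

We write
\[
P_\gamma(w)=\prox_\Omega^{\gamma g}(w)=\operatorname*{argmin}_{v\in\Omega}\big\{\gamma g(v)+\tfrac12\|v-w\|^2\big\}.
\]
This map is firmly nonexpansive \cite{BC}, that is,
\[
\|P_\gamma w-P_\gamma v\|^2\le\langle P_\gamma w-P_\gamma v,w-v\rangle .
\]
In particular $I-P_\gamma$ is nonexpansive. The optimality condition for $P_\gamma$ shows that \eqref{P} is equivalent to $\Xi_\gamma(\bar w)=0$. The residual in \cite{Tran1} has no factor $\gamma$ in front of $h$; it equals $\Xi_1$ if $\gamma=1$ or $g=0$.

Fix constants $0<\lambda\le\alpha$, $\beta>0$ and $0<\mu\le\alpha\beta$. The structural assumption is the following.

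\medskip\noindent{\bf (S)} For all $w,v\in\R^d$, with $u=w-v$, $\Delta F=F(w)-F(v)$ and $\Delta h=h(w)-h(v)$,
\[
\|\Delta h\|\le\alpha\|u\|,\quad \langle\Delta h,u\rangle\ge\lambda\|u\|^2,\quad \langle\Delta F,u\rangle\ge\tfrac1\beta\|\Delta F\|^2,\quad \langle\Delta F,\Delta h\rangle\ge\mu\|u\|^2 .
\]

\noindent{\bf Notation.} The numbers $\kappa,Q\ge1$ and $E$ are given by \eqref{E}, and $q=Q^{1/3}/\kappa$. Logarithms are natural. Since $E$ increases with $\kappa$,
\begin{equation}\label{Ebounds}
\max\{\log2,\tfrac13\log Q\}\le\log(1+Q^{1/3})\le E\le Q^{1/3}.
\end{equation}

\begin{lemma}[Bernstein; see \cite{Ransford}]\label{bern}
If a complex polynomial $\varphi$ of degree at most $n$ satisfies $|\varphi|\le1$ on $[-1,1]$, then $|\varphi(\zeta)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^n$ for all $\zeta\in\C$.
\end{lemma}

\subsection{Residual methods and stability}

\begin{definition}
A \emph{residual method with $N$ evaluations} is given $d$, $\Omega$, $g$, the constants in (S), an accuracy $\eps$ and a point $w_0$. It chooses $N$ pairs $(w,\gamma)\in\R^d\times(0,\infty)$ one after another, receives $\Xi_\gamma(w)$ for each, and returns a point $\hat w$. Its choices and its output are arbitrary measurable functions of the earlier answers and of a random seed.

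The method is \emph{$\eps$-accurate} on a problem if $\|\hat w-\bar w\|\le\eps\|w_0-\bar w\|$ with probability at least $2/3$. We denote by $\mathcal N(\eps)$ the least $N$ for which some method is $\eps$-accurate on all problems satisfying (S), in all dimensions.
\end{definition}

\begin{definition}
An equilibrium of a differential equation is \emph{predefined-time stable with time $T_d$} if it is Lyapunov stable and every solution starting at time $0$ equals it for all $t\ge T_d$. Here $T_d>0$ is a parameter chosen by the user.
\end{definition}

\subsection{Estimates for the shifted residual}

The residual need not be monotone under (S). However, each of its shifts $\Xi_\gamma+sI$ with $s\ge0$ is invertible. For $\gamma>0$ put
\begin{equation}\label{ell}
\Gamma=\beta+\gamma\alpha,\qquad D(s)=\gamma\mu+\gamma\lambda s+s^2,\qquad \ell(s)=\frac{\gamma\alpha+2s}{D(s)}+\frac12\sqrt{\frac{\beta}{sD(s)}} .
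\end{equation}

\begin{lemma}\label{shift}
Assume {\rm(S)}, let $\gamma>0$, and write $u=w-v$ and $\Delta\Xi=\Xi_\gamma(w)-\Xi_\gamma(v)$. Then:
\begin{itemize}
\item[(i)] $\|\Delta\Xi\|\le\Gamma\|u\|$.
\item[(ii)] For $s\ge0$, $\|u\|\le\frac{\Gamma+2s}{D(s)}\|\Delta\Xi+su\|$, and $\Xi_\gamma+sI$ is a bijection of $\R^d$. In particular, \eqref{P} has a unique solution $\bar w$.
\item[(iii)] For $s>0$, $\|u\|\le\ell(s)\|\Delta\Xi+su\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide all differences by $\|u\|$, so that $\|u\|=1$, and put $f=\|\Delta F\|\le\beta$. Let
\[
a=\Delta F+su,\qquad c=\gamma\Delta h+su,\qquad \xi=\Delta\Xi+su .
\]
Then $a-c$ is the difference of the two arguments of $P_\gamma$, and $a-\xi$ is the difference of its two values. Firm nonexpansiveness gives $\langle a-\xi,\xi-c\rangle\ge0$, that is, $\|\xi\|^2+\langle a,c\rangle\le\langle\xi,a+c\rangle$. By (S) we have $\langle a,c\rangle\ge D(s)+sf^2/\beta$. Hence
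\[
\|\xi\|^2+D(s)+sf^2/\beta\le\|\xi\|\,(f+\gamma\alpha+2s).
\]
This gives (i), on taking $s=0$, and the inequality in (ii). It gives (iii) because $D(s)+sf^2/\beta\ge2f\sqrt{sD(s)/\beta}$.

The map $\Xi_\gamma+sI$ is continuous and injective, so its range is open by invariance of domain. The range is closed by the inequality in (ii). Thus the map is onto.
\end{proof}

\section{Lower bound analysis}\label{s3}

We hide a difficult linear system inside a GIMVIP. The operators $F$ and $h$ will contain a complex structure $J$ that would make the system easy, and the residual will not contain $J$.

Let $K\subset\C\setminus\{0\}$ be a compact segment. A \emph{$K$-pair} on a real Euclidean space $H$ is a pair of linear maps $(M,J)$ with the following property: under some real-linear isometry of $H$ with a complex coordinate space, $J$ is multiplication by $i$ and $M$ is diagonal with entries in $K$. For $L\ge1$ and $0<\sigma\le1/4$ we use the segment
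\begin{equation}\label{K}
K_{L,\sigma}=\{\sigma-te^{-i\vartheta}:0\le t\le\tfrac12\},\qquad \vartheta=\arctan(1/L).
\end{equation}
Checking its two endpoints shows that
\begin{equation}\label{Kprop}
|z|\le\tfrac12\quad\text{and}\quad\re\big(z(1-iL)\big)=\sigma\qquad\forall z\in K_{L,\sigma}.
\end{equation}

\begin{proposition}\label{embed}
Let $(M,J)$ be a $K_{L,\sigma}$-pair on $H$, let $b\in H$, and put $R=I+LJ$. On $H\times H$ define $\Omega=H\times\{0\}$, $g=0$ and
\begin{equation}\label{inst}
F(x,y)=(Rx,\ x+y+My-b),\qquad h(x,y)=(x+y,\ Ry).
\end{equation}
Then $F$ is $3L$-Lipschitz and $\frac16$-strongly monotone, and {\rm(S)} holds with
\[
(\alpha,\lambda,\beta,\mu)=(3L,\ \tfrac12,\ 54L^2,\ \tfrac\sigma3).
\]
Moreover,
\begin{equation}\label{instres}
\Xi_\gamma(x,y)=\big(\gamma(x+y),\ x+y+My-b\big),\qquad \bar w=(-M^{-1}b,\ M^{-1}b).
\end{equation}
\end{proposition}

\begin{proof}
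The map $P_\gamma$ is the orthogonal projection onto the first factor. So $\Xi_\gamma$ consists of the first component of $\gamma h$ and the second component of $F$, which is \eqref{instres}.

The other claims concern differences, so we may take $b=0$. We have $\langle Rx,x\rangle=\|x\|^2$ and $\|R\|\le L+1$. By \eqref{Kprop}, $\|M\|\le\frac12$ and $\langle My,Ry\rangle=\sigma\|y\|^2$. Separating diagonal and off-diagonal blocks shows that $F$ and $h$ have norm at most $L+2\le3L$. For $w=(x,y)$,
\begin{align*}
\langle h(w),w\rangle&=\|x\|^2+\langle x,y\rangle+\|y\|^2\ge\tfrac12\|w\|^2,\\
\langle F(w),w\rangle&\ge\|x\|^2+\langle x,y\rangle+\tfrac12\|y\|^2\ge\tfrac16\|w\|^2\ge\frac{\|F(w)\|^2}{54L^2},\\
\langle F(w),h(w)\rangle&=\langle R(x+y),x+y\rangle+\langle My,Ry\rangle=\|x+y\|^2+\sigma\|y\|^2\ge\tfrac\sigma3\|w\|^2 .
\end{align*}
The last step uses $\|w\|^2\le2\|x+y\|^2+3\|y\|^2$.
\end{proof}

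The segment \eqref{K} and its mirror image form a narrow wedge around the origin. A real polynomial therefore has difficulty separating the origin from the segment. We say that $K$ \emph{has rate $\omega$} if, for every $n\ge1$ and every real polynomial $\varphi$ of degree at most $n$,
\[
|\varphi(0)|\le e^{n\omega}\max_K|\varphi| .
\]

\begin{lemma}\label{poly}
The segment $K_{L,\sigma}$ has rate $4(2\sigma)^L$. For $Q\ge4$, the segment $[1/Q,1]$ has rate $4/\sqrt Q$.
\end{lemma}

\begin{proof}
Suppose $|\varphi|\le1$ on $K_{L,\sigma}$, and put $\psi(u)=\varphi(\sigma-u/2)$. Since $\varphi$ is real, $|\psi|\le1$ on both straight sides of the sector
\[
S=\{u:\ |u|\le1,\ |\arg u|\le\vartheta\}.
\]
Apply Lemma \ref{bern} in the variable $\zeta=2ue^{i\vartheta}-1$. For $|u|\le1$ we have $|\zeta|\le3$, so $|\psi(u)|\le(3+\sqrt{10})^n\le e^{2n}$.

The function $4n\re(u^L)$ is continuous on $S$ and harmonic inside. As $L\vartheta\le1$ and $\cos1>\frac12$, it is nonnegative on the straight sides and at least $2n$ on the arc. By the maximum principle it dominates the subharmonic function $\log|\psi|$ on $S$. At $u=2\sigma$ this reads $\log|\varphi(0)|\le4n(2\sigma)^L$.

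For $[1/Q,1]$, Lemma \ref{bern} gives the rate $\log\frac{\sqrt Q+1}{\sqrt Q-1}\le4/\sqrt Q$.
\end{proof}

The next lemma passes from polynomials to arbitrary randomized algorithms, following the Krylov simulation idea of \cite{Chewi,CEMMU}.

\begin{lemma}\label{krylov}
Let the segment $K$ have rate $\omega$, let $N\ge0$, and put $n=N+1$. On a space $H$ of dimension $O(n^3)$ there are a random $K$-pair $(M,J)$ and a random unit vector $\bar y$ with the following property. Any randomized algorithm that is given $M\bar y$ and computes $N$ adaptively chosen products $Mv$ returns a vector $\hat y$ such that
\[
\|\hat y-\bar y\|\ge e^{-n\omega}/\sqrt2\qquad\text{with probability at least }3/4 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the spectrum.} Let $\Pi$ be the set of real polynomials $\varphi$ of degree at most $n$ with $\varphi(0)=1$. Parametrize $K$ affinely by $t\in[0,1]$. For a probability measure $\pi$ on $K$, the integral $\int|\varphi|^2d\pi$ is convex in $\varphi$. It is also an affine function of the first $2n$ moments of $t$, which range over a compact convex subset of $\R^{2n}$. Sion's minimax theorem gives
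\[
\max_\pi\inf_{\varphi\in\Pi}\int|\varphi|^2d\pi=\inf_{\varphi\in\Pi}\max_K|\varphi|^2\ge e^{-2n\omega}.
\]
By Carath\'eodory's theorem there are $z_0,\dots,z_{2n}\in K$ and weights $\pi_j\ge0$ of sum $1$ such that
\begin{equation}\label{quad}
\sum_j\pi_j|\varphi(z_j)|^2\ge e^{-2n\omega}\qquad\forall\varphi\in\Pi .
\end{equation}

Let $k=8n(2n+1)$ and $H=(\C^k)^{2n+1}$, regarded as a real space. Let $M_0$ multiply the $j$th block by $z_j$, let $J_0$ be multiplication by $i$, and let $y_0=(\sqrt{\pi_j}\,e_1)_j$. With $O$ a Haar-distributed real orthogonal map of $H$, set
\[
M=OM_0O^\top,\qquad J=OJ_0O^\top,\qquad\bar y=Oy_0 .
\]

\emph{Step 2: the output lies in a block Krylov space.} Condition on the seed of the algorithm and reveal $O$ gradually. First reveal $O(M_0y_0)=M\bar y$. For a query $v$, reveal $O^\top v$ and then $O(M_0O^\top v)=Mv$. At the end reveal $O^\top\hat y$.

At any stage, let $U$ be the subspace on which $O$ is known. Each vector to which $O$ or $O^\top$ is applied is determined by the earlier revelations. By induction and invariance of Haar measure, the restriction of $O$ to $U^\perp$ is, conditionally on these revelations, a uniformly random isometry onto $(OU)^\perp$.

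Write the $t$th query as $v=v'+v''$ with $v'\in OU$ and $v''\perp OU$. Then $O^\top v''$ is conditionally uniform on the sphere of radius $\|v''\|$ in $U^\perp$. We may generate it by rescaling the projection onto $U^\perp$ of a fresh standard Gaussian vector $\xi_t\in H$. Hence $O^\top v\in U+\R\xi_t$. By induction, after $t$ products,
\[
U\subset\spn_\R\{M_0^ly_0:1\le l\le t+1\}+\spn_\R\{M_0^l\xi_{t'}:l\ge0,\ t'\le t\}.
\]
Treat $\hat y$ in the same way, using $\xi_n$. We obtain
\[
O^\top(\bar y-\hat y)=\varphi(M_0)y_0+y'
\]
for some $\varphi\in\Pi$. Here the $j$th block of $y'$ lies in $Y_j$, the complex span of the $j$th blocks of the independent Gaussian vectors $\xi_1,\dots,\xi_n$.

\emph{Step 3: the Gaussian directions do not help.} Each $Y_j$ is a uniformly distributed $n$-dimensional subspace of $\C^k$. The projection of $e_1$ onto it has expected squared norm $n/k$. By Markov's inequality and a union bound, with probability at least $1-(2n+1)2n/k=3/4$ we have $\operatorname{dist}(e_1,Y_j)^2\ge\frac12$ for all $j$. On this event,
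\[
\|\bar y-\hat y\|^2\ge\tfrac12\sum_j\pi_j|\varphi(z_j)|^2,
\]
and \eqref{quad} finishes the proof.
\end{proof}

\begin{theorem}\label{lower}
Let $Q\ge8000$ and $0<\eps\le1/4$. Suppose a residual method with $N$ evaluations is $\eps$-accurate on all problems satisfying {\rm(S)}. Then
\begin{equation}\label{lb}
N+1\ge\tfrac18\,e^{E/20}\log(1/\eps).
\end{equation}
It suffices to assume accuracy on problems of dimension $O((N+1)^3)$ in which $F$ and $h$ are affine, $g=0$, $\Omega$ is a coordinate subspace, $w_0=0$ and $\|\bar w\|=1$.
\end{theorem}

\begin{proof}
If $g=0$ and $\Omega$ is a subspace, replacing $(F,h)$ by $(c_1F,c_2h)$ with $c_1,c_2>0$ preserves the solution. It replaces $\Xi_\gamma$ by $c_1\Xi_{\gamma c_2/c_1}$, and the constants by $(c_2\alpha,c_2\lambda,c_1\beta,c_1c_2\mu)$. We can thus match any prescribed $\alpha$ and $\beta$. It is therefore enough to find hard problems whose two condition numbers are at most $\kappa$ and $Q$.

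\emph{Case $\kappa\ge20$.} Choose
\[
L=\frac{\min\{\kappa,Q^{1/3}\}}{20}\ge1,\qquad \frac1{2\sigma}=\frac Q{(10L)^3}=\big(2\max\{1,q\}\big)^3\ge8 .
\]
The condition numbers in Proposition \ref{embed} are $6L\le\kappa$ and $486L^3/\sigma\le Q$. Take $(M,J,\bar y)$ from Lemma \ref{krylov} with $K=K_{L,\sigma}$ and $\omega=4(2\sigma)^L$. Put $b=M\bar y/\sqrt2$ in \eqref{inst}, so that $\bar w=(-\bar y,\bar y)/\sqrt2$.

By \eqref{instres}, each evaluation of the residual can be computed from $b$ and one product with $M$, whatever $\gamma$ is. With probability at least $2/3$, the second component of $\sqrt2\,\hat w$ is within $\sqrt2\,\eps$ of $\bar y$. Since $\frac23+\frac34>1$, Lemma \ref{krylov} forces $2\eps\ge e^{-(N+1)\omega}$. As $\eps\le1/4$, this gives
\begin{equation}\label{Nomega}
N+1\ge\frac{\log(1/\eps)}{2\omega}.
\end{equation}
It remains to bound $\frac1{2\omega}=\frac18\exp(L\log\frac1{2\sigma})$ from below. If $q\ge1$, then
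\[
L\log\tfrac1{2\sigma}=\tfrac3{20}\kappa\log(2q)\ge\tfrac3{20}E .
\]
If $q\le1$, then $L\log\frac1{2\sigma}=\frac{3\log2}{20}Q^{1/3}\ge\frac1{20}E$ by \eqref{Ebounds}. This proves \eqref{lb}.

\emph{Case $\kappa<20$.} Apply Lemma \ref{krylov} with $K=[1/Q,1]$, and take $\Omega=\{0\}$, $g=0$, $h=I$ and $F(w)=M(w-\bar y)$. The map $M$ is symmetric, so (S) holds with constants $(1,1,1,1/Q)$. Also $\Xi_\gamma=F$. The same argument gives \eqref{Nomega} with $\frac1{2\omega}=\frac18\sqrt Q$. Finally,
\[
E\le20\log(1+Q^{1/3}/20)\le10\log Q,
\]
so $\sqrt Q\ge e^{E/20}$.
\end{proof}

Any settling time can be shortened by increasing the gain, so a lower bound in continuous time must involve other resources. The next result shows that speed or measurement precision must be exponential in $E$.

\begin{corollary}\label{speed}
Let $Q\ge8000$, $0<\eps\le1/4$ and $\gamma,T_d,v,\delta>0$. Consider a deterministic system, defined for every $d$, $\Omega$, $g$ and $w_0$, that turns each piecewise constant input $y:[0,T_d]\to\R^d$ into a $v$-Lipschitz curve $w(\cdot)$ with $w(0)=w_0$. Assume that $w(t)$ depends only on the input before time $t$. Suppose that $\|w(T_d)-\bar w\|\le\eps$ whenever {\rm(S)} holds, $\|w_0-\bar w\|=1$, and $\|y(t)-\Xi_\gamma(w(t))\|\le\Gamma\delta$ for all $t$. Then
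\[
vT_d/\delta\ge\tfrac18\,e^{E/20}\log(1/\eps)-2 .
\]
\end{corollary}

\begin{proof}
Sample $\Xi_\gamma(w(t))$ at the multiples of $\delta/v$, and hold each sample as the input until the next one. By Lemma \ref{shift}(i) the input error is at most $\Gamma\delta$. Returning $w(T_d)$ gives a residual method with at most $vT_d/\delta+1$ evaluations, and Theorem \ref{lower} applies.
\end{proof}

\section{Predefined-time stability analysis}\label{s4}

We now build a residual-driven system that converges under (S) alone. It combines two classical ideas, continuation in a regularization parameter and separation of time scales \cite{KKO}. For large $s$, the map $\Xi_\gamma+sI$ is inverted by a contraction. Each additional state variable lowers $s$ a little and moves more slowly than the previous one. The number of variables needed is governed by the integral of $\ell$, and we choose $\gamma$ to make this integral small:
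\begin{equation}\label{gamma}
\gamma=\frac{\mu\chi^2}{\alpha^2},\qquad\chi=\max\big\{Q^{1/3},\sqrt{Q/\kappa}\,\big\}.
\end{equation}
We write $\Xi=\Xi_\gamma$ for this value.

\begin{lemma}\label{integral}
With the choice \eqref{gamma}, $\int_0^{2\Gamma}\ell(s)\,ds\le18E$.
\end{lemma}

\begin{proof}
Put $p=\chi/\kappa=\max\{q,q^{3/2}\}$ and substitute $s=\sqrt{\gamma\mu}\,t$. Then
\[
D(s)=\gamma\mu(1+pt+t^2),\qquad\frac{\gamma\alpha}{\sqrt{\gamma\mu}}=\chi,\qquad\frac\beta{\sqrt{\gamma\mu}}=\frac Q\chi .
\]
Since $1\le\chi\le Q$, we have $\Gamma/\sqrt{\gamma\mu}\le2Q$. By \eqref{Ebounds},
\begin{equation}\label{I1}
\int_0^{2\Gamma}\frac{2s\,ds}{D(s)}\le\log\Big(1+\frac{4\Gamma^2}{\gamma\mu}\Big)\le\log(17Q^2)\le11E .
\end{equation}
In the next two integrals, the substitution $t\mapsto1/t$ shows that $(0,1)$ and $(1,\infty)$ contribute equally. First,
\begin{equation}\label{I2}
\int_0^\infty\frac{\gamma\alpha\,ds}{D(s)}=\chi\int_0^\infty\frac{dt}{1+pt+t^2}\le2\chi\int_0^1\frac{dt}{1+pt}=2\kappa\log(1+p).
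\end{equation}
This is at most $3E$, because $1+p\le(1+q)^{3/2}$. Second,
\[
\frac12\int_0^\infty\sqrt{\frac\beta{sD(s)}}\,ds\le\sqrt{\frac Q\chi}\int_0^1\frac{dt}{\sqrt{t(1+pt)}}=2\kappa\,\frac{q^{3/2}}p\arsinh\sqrt p .
\]
If $q\le1$, the right side is at most $2\kappa q\le3E$. If $q\ge1$, it is at most $2\kappa\log(1+2q)\le4E$. Adding the three estimates proves the claim.
\end{proof}

For $s\ge0$ let
\[
m(s)=\sup_{t>0}\{1/\ell(t)-|s-t|\}.
\]
This is finite, since $1/\ell(t)\le D(t)/(\gamma\alpha+2t)\le\mu/\alpha+t$. The function $m$ is $1$-Lipschitz, and $m\ge1/\ell>0$ on $(0,\infty)$. Lemma \ref{shift}(iii) and the triangle inequality give
\begin{equation}\label{m}
\|(\Xi+sI)(w)-(\Xi+sI)(v)\|\ge m(s)\|w-v\| .
\end{equation}
Set $s_0=2\Gamma$ and, as long as $s_{j-1}>0$,
\[
\delta_j=\min\{\tfrac12m(s_{j-1}),\,s_{j-1}\},\qquad s_j=s_{j-1}-\delta_j .
\]
On $[s_j,s_{j-1}]$ we have $m\le\frac32m(s_{j-1})$. If $s_j>0$, it follows that $\int_{s_j}^{s_{j-1}}\ell\ge\frac13$. By Lemma \ref{integral}, the sequence therefore reaches $s_r=0$ for some
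\begin{equation}\label{r}
r\le1+54E .
\end{equation}
We also have
\begin{equation}\label{delta}
s_j=\sum_{l>j}\delta_l,\qquad\delta_{j+l}\le\tfrac12\big(\tfrac32\big)^{l-1}m(s_j)\quad(1\le l\le r-j).
\end{equation}
All these numbers depend only on $\alpha,\lambda,\beta,\mu$.

The state of our system is $\x=(x_0,\dots,x_r)\in(\R^d)^{r+1}$, with norm $|\x|=\max_j\|x_j\|$. Put $\bar\x=(\bar w,\dots,\bar w)$. Define a vector field $X=(X_0,\dots,X_r)$ by
\begin{equation}\label{field}
X_j(\x)=36^{-j}(x_{j-1}-x_j),\qquad\text{where}\quad x_{-1}:=\frac1{s_0}\Big(\sum_{l=1}^r\delta_lx_l-\Xi(x_0)\Big).
\end{equation}
Thus each $x_j$ is a low-pass filtered copy of $x_{j-1}$, and evaluating $X$ costs one evaluation of the residual. For the analysis only, we introduce
\[
\hat x_j(\x)=(\Xi+s_jI)^{-1}\Big(\sum_{l>j}\delta_lx_l\Big),\qquad V(\x)=\max_{0\le j\le r}4^{-j}\|x_j-\hat x_j(\x)\| .
\]
Note that $\hat x_r=\bar w$.

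\begin{lemma}\label{lyap}
Under {\rm(S)}, the function $V$ is Lipschitz, and for all $\x$:
\begin{itemize}
\item[(i)] $4^{-r}|\x-\bar\x|\le V(\x)\le(3/2)^r|\x-\bar\x|$;
\item[(ii)] $\frac14\,9^{-r}V(\x)\le|X(\x)|\le2V(\x)$;
\item[(iii)] $V(\x+\theta X(\x))\le(1-\nu\theta)V(\x)$ for $0\le\theta\le1$, where $\nu=\frac18\,36^{-r}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{m} and \eqref{delta},
\begin{equation}\label{hatlip}
\|\hat x_j(\x)-\hat x_j(\x')\|\le\sum_{l=1}^{r-j}\tfrac12\big(\tfrac32\big)^{l-1}\|x_{j+l}-x'_{j+l}\| .
\end{equation}
So $V$ is Lipschitz. For $1\le j\le r$, the images of $\hat x_{j-1}$ and $\hat x_j$ under $\Xi+s_{j-1}I$ differ by $\delta_j(x_j-\hat x_j)$. Hence
\begin{equation}\label{step}
\|\hat x_{j-1}-\hat x_j\|\le\tfrac12\|x_j-\hat x_j\|\le\tfrac12\,4^jV .
\end{equation}
We claim that
\begin{equation}\label{key}
\|x_{j-1}-\hat x_j\|\le\tfrac34\,4^jV\qquad(0\le j\le r).
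\end{equation}
For $j\ge1$ this follows from \eqref{step} and $\|x_{j-1}-\hat x_{j-1}\|\le4^{j-1}V$. For $j=0$ we have $x_{-1}-\hat x_0=(\Xi(\hat x_0)-\Xi(x_0))/s_0$, whose norm is at most $V/2$ by Lemma \ref{shift}(i).

(i) We have $\hat x_j(\bar\x)=\bar w$, and the coefficients in \eqref{hatlip} sum to $(3/2)^{r-j}-1$. This gives the upper bound. Summing \eqref{step} gives
\[
\|x_j-\bar w\|\le\big(4^j+\tfrac23(4^r-4^j)\big)V\le4^rV,
\]
which is the lower bound.

(ii) By \eqref{key}, $\|x_{j-1}-x_j\|\le\frac74\,4^jV$ for every $j$. For an index $j$ attaining the maximum in $V$, \eqref{key} also gives $\|x_{j-1}-x_j\|\ge\frac14\,4^jV$. Multiply by $36^{-j}$.

(iii) Put $\x^+=\x+\theta X(\x)$ and $\theta_j=36^{-j}\theta$. Since $x_j^+=(1-\theta_j)x_j+\theta_jx_{j-1}$, \eqref{key} yields
\[
\|x_j^+-\hat x_j(\x)\|\le(1-\theta_j/4)\,4^jV(\x).
\]
By the proof of (ii), $\|x_{j+l}^+-x_{j+l}\|\le\frac74\,9^{-l}\theta_j4^jV(\x)$. So \eqref{hatlip} gives
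\[
\|\hat x_j(\x^+)-\hat x_j(\x)\|\le\tfrac7{12}\,\theta_j4^jV(\x)\sum_{l\ge1}6^{-l}=\tfrac7{60}\,\theta_j4^jV(\x).
\]
As $\frac14-\frac7{60}\ge\frac18$, we obtain $4^{-j}\|x_j^+-\hat x_j(\x^+)\|\le(1-\theta_j/8)V(\x)$ for every $j$. This proves (iii).
\end{proof}

We now apply a two-power gain of the kind used in \cite{Polyakov,Tran1}. For $a_1,a_2,T_d>0$ and $0<k_1<1<k_2$, consider
\begin{equation}\label{sys}
\dot\x=\frac{G_d}{T_d}\,\tau(\x)X(\x),\qquad\tau(\x)=a_1|X(\x)|^{k_1-1}+a_2|X(\x)|^{k_2-1},
\end{equation}
with $\tau(\x)=0$ when $X(\x)=0$. The constant $G_d$ is
\[
G_d=\frac1{A_1(1-k_1)}+\frac1{A_2(k_2-1)},\qquad A_1=\nu a_12^{k_1-1},\qquad A_2=\nu a_2(4\cdot9^r)^{1-k_2}.
\]

\begin{theorem}\label{predef}
Assume {\rm(S)}. For every initial state, system \eqref{sys} has a unique solution on $[0,\infty)$. Its only equilibrium is $\bar\x=(\bar w,\dots,\bar w)$, and this equilibrium is predefined-time stable with time $T_d$.
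\end{theorem}

\begin{proof}
By Lemma \ref{lyap}(i) and (ii), $X$ vanishes only at $\bar\x$. The right side of \eqref{sys} is continuous everywhere and locally Lipschitz away from $\bar\x$. So solutions exist locally and are unique until they reach $\bar\x$.

Along a solution, $V$ is locally Lipschitz in time. Lemma \ref{lyap}(iii) with $\theta\downarrow0$, followed by Lemma \ref{lyap}(ii), gives almost everywhere
\[
\dot V\le-\frac{G_d}{T_d}\,\nu\tau V\le-\frac{G_d}{T_d}\big(A_1V^{k_1}+A_2V^{k_2}\big).
\]
Thus $V$ does not increase. By Lemma \ref{lyap}(i), solutions are bounded and hence global, $\bar\x$ is Lyapunov stable, and a solution that reaches $\bar\x$ stays there. The time needed to reach $V=0$ is at most
\[
\frac{T_d}{G_d}\Big(\int_0^1\frac{dv}{A_1v^{k_1}}+\int_1^\infty\frac{dv}{A_2v^{k_2}}\Big)=T_d .\qedhere
\]
\end{proof}

\section{Discretization of the dynamical system}\label{s5}

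The gain in \eqref{sys} only reparametrizes time. We discretize $\dot\x=X(\x)$ by the forward Euler method with unit step:
\begin{equation}\label{euler}
\x^{n+1}=\x^n+X(\x^n),\qquad\x^0=(w_0,\dots,w_0).
\end{equation}
This is a deterministic residual method. It uses a single value of $\gamma$ and needs no knowledge of $\Omega$ or $g$.

\begin{theorem}\label{upper}
Under {\rm(S)}, the iterates \eqref{euler} satisfy
\[
\|x_0^n-\bar w\|\le6^r\big(1-\tfrac18\,36^{-r}\big)^n\|w_0-\bar w\|,\qquad r\le1+54E .
\]
Consequently $\mathcal N(\eps)\le e^{CE}\log(1/\eps)$ for all $\kappa,Q\ge1$ and $0<\eps\le1/4$, with an absolute constant $C$.
\end{theorem}

\begin{proof}
The estimate follows from Lemma \ref{lyap}(i), Lemma \ref{lyap}(iii) with $\theta=1$, and \eqref{r}. Hence $\lceil8\cdot36^r\log(6^r/\eps)\rceil$ evaluations suffice. Since $E\ge\log2$, this is at most $e^{CE}\log(1/\eps)$.
\end{proof}

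Theorems \ref{lower} and \ref{upper} prove \eqref{main}. The same arguments show what cocoercivity contributes.

\begin{theorem}\label{mono}
In {\rm(S)}, replace cocoercivity by the weaker requirement that $F$ be monotone and $\beta$-Lipschitz. Then, for $Q\ge8000$ and $0<\eps\le1/4$, \eqref{main} holds with
\[
E'=\kappa\log(1+Q^{1/2}/\kappa)
\]
in place of $E$.
\end{theorem}

\begin{proof}
Parts (i) and (ii) of Lemma \ref{shift} remain valid, since they use only $f\le\beta$ and $\langle a,c\rangle\ge D(s)$. Take $\chi=\sqrt Q$ in \eqref{gamma}, so that $\Gamma=2\gamma\alpha$, and replace $\ell(s)$ by $(\Gamma+2s)/D(s)$. The computations \eqref{I1} and \eqref{I2}, with $p=\sqrt Q/\kappa$, give
\[
\int_0^{2\Gamma}\ell(s)\,ds\le\log(17Q^2)+4E'\le18E' .
\]
The rest of the proof of Theorem \ref{upper} is unchanged.

For the lower bound, the problem \eqref{inst} now admits $\beta=3L$. Its second condition number is then $27L^2/\sigma$. If $\kappa\ge20$, take
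\[
L=\frac{\min\{\kappa,\sqrt Q\}}{20},\qquad\frac1{2\sigma}=\frac Q{(10L)^2}=\big(2\max\{1,\sqrt Q/\kappa\}\big)^2 .
\]
Then $6L\le\kappa$, $27L^2/\sigma\le Q$ and $L\log\frac1{2\sigma}\ge E'/20$, so \eqref{Nomega} gives the claim. If $\kappa<20$, then $E'\le10\log Q$, and the second case in the proof of Theorem \ref{lower} applies.
\end{proof}

The exponential cost is caused by the restriction to the residual. To show this, we quantify an inexact implicit method of classical type; compare \cite{He,LDT}. We do not optimize the exponents.

\begin{proposition}\label{withh}
Under {\rm(S)}, if both $\Xi_\gamma$ and $h$ can be evaluated, then for $0<\eps\le1/4$ there is a deterministic $\eps$-accurate method with $O\big(\kappa^4Q^2\log(2\kappa Q)\log(\kappa/\eps)\big)$ evaluations.
\end{proposition}

\begin{proof}
The map $T=F\circ h^{-1}$ is $\mu/\alpha^2$-strongly monotone and $\beta/\lambda$-Lipschitz. Take $\gamma=\kappa^2\beta^2/\mu$ and $\eta=(\kappa Q)^{-2}$. Then $I-T/\gamma$ is $\sqrt{1-\eta}$-Lipschitz. The same is true of
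\[
\Phi(u)=u-\gamma^{-1}\Xi_\gamma(h^{-1}u)=-\gamma^{-1}(I-P_\gamma)(Tu-\gamma u),
\]
whose fixed point is $\bar u=h(\bar w)$.

Given $w_n$, compute $u_n=h(w_n)$ and $\Phi(u_n)$. Let $w_{n+1}$ result from $k$ steps of the iteration $v\mapsto v-\lambda\alpha^{-2}(h(v)-\Phi(u_n))$, started at $w_n$. This iteration contracts by the factor $\sqrt{1-\kappa^{-2}}$, so
\[
\|u_{n+1}-\Phi(u_n)\|\le\kappa(1-\kappa^{-2})^{k/2}\|u_n-\Phi(u_n)\|\le2\kappa(1-\kappa^{-2})^{k/2}\|u_n-\bar u\| .
\]
A suitable $k=O(\kappa^2\log(2\kappa Q))$ makes the right side at most $\frac\eta4\|u_n-\bar u\|$. Then $\|u_{n+1}-\bar u\|\le(1-\frac\eta4)\|u_n-\bar u\|$, and therefore $\|w_n-\bar w\|\le\kappa(1-\frac\eta4)^n\|w_0-\bar w\|$.
\end{proof}

For $\kappa=Q^{1/3}$, access to $h$ thus lowers the cost from $\exp(\Theta(Q^{1/3}))$ to a polynomial in $Q$.

\section{An illustrative example}\label{s6}

The smallest member of the family \eqref{inst} already defeats every positive scalar gain.

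\begin{example}\label{ex}
Take $H=\C$, $L=1$, $\sigma=1/8$ and $b=0$. Let $M$ be multiplication by $z=(-1+2i)/8\in K_{1,1/8}$. This is a problem in $\R^4=\C^2$ satisfying (S), and
\[
\Xi_\gamma=\begin{pmatrix}\gamma&\gamma\\1&1+z\end{pmatrix}.
\]
Since $\re(1/z)=-8/5$, the eigenvalues $\zeta_1,\zeta_2$ satisfy
\[
\re\Big(\frac1{\zeta_1}+\frac1{\zeta_2}\Big)=\re\frac{\gamma+1+z}{\gamma z}=\frac1\gamma\Big(1-\frac85(\gamma+1)\Big)<0 .
\]
So for every $\gamma>0$ some eigenvalue $\zeta$ has $\re\zeta<0$. Its eigenspace is invariant under $\dot w=-\tau(w)\Xi_\gamma(w)$, for any gain $\tau$ that is continuous and positive away from $\bar w=0$. At nonzero points of this eigenspace,
\[
\tfrac{d}{dt}\|w\|^2=-2\tau(w)\,\re\zeta\,\|w\|^2>0 .
\]
Trajectories starting there move away from the solution, however close to it they begin. So do the Euler iterates, because $|1-\theta\tau\zeta|>1$ for every step $\theta>0$.
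\end{example}

\begin{remark}
Let $\Sigma$ be the left side of the first inequality in \eqref{small}. The map
\[
I-\Xi_1=(I-h)-(I-P_1)\circ(F-h)
\]
is $\Sigma$-Lipschitz, so the plain residual iteration converges when $\Sigma<1$.

Now multiply $F$ and $h$ by $t>0$, either in Example \ref{ex} or in the problems of Theorem \ref{lower}. This multiplies the residual by $t$ and leaves $\kappa$ and $Q$ unchanged. As $t\downarrow0$, the second inequality in \eqref{small} becomes true and $\Sigma\to1$. Hence, for every $\eta>0$, both the instability and the lower bound \eqref{lb} occur for problems that satisfy Assumption (A) of \cite{Tran1} with $\Sigma<1+\eta$ in place of $\Sigma<1$.
\end{remark}

\section{Conclusion}\label{s7}

The smallness conditions \eqref{small} cannot simply be dropped from the theorems of \cite{Tran1}. They become unnecessary once the residual flow is augmented by $O(E)$ filters, where $E=\kappa\log(1+Q^{1/3}/\kappa)$. The resulting Euler scheme needs $e^{O(E)}$ residual evaluations per digit. For large $Q$ and unrestricted dimension, every residual method needs $e^{\Omega(E)}$.

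Two questions remain open. Our bounds determine the exponent only up to an absolute factor, and its exact value is unknown. Also, our hard problems have exponentially large dimension, and we do not know whether nonlinear problems of dimension polynomial in $\kappa$ and $Q$ can be equally hard.

\begin{thebibliography}{99}
\bibitem{BC} H.~H. Bauschke, P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{CEMMU} C. Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.
\bibitem{DEM} M. Derezi\'nski, E.~N. Epperly, R.~A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
\bibitem{DTT} T.~A. Driscoll, K.-C. Toh, L.~N. Trefethen, From potential theory to matrix iterations in six steps, \emph{SIAM Rev.} 40 (1998).
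\bibitem{Freund} R.~W. Freund, \emph{Krylov Subspace Methods for Complex Non-Hermitian Linear Systems}, RIACS Technical Report 91.11, 1991.
\bibitem{He} B. He, Inexact implicit methods for monotone general variational inequalities, \emph{Math. Program.} 86 (1999).
\bibitem{KKO} P. Kokotovi\'c, H.~K. Khalil, J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}, Academic Press, 1986.
\bibitem{LDT} B.~K. Le, M.~N. Dao, M. Th\'era, Solving non-monotone inclusions using monotonicity of pairs of operators, arXiv:2501.13637.
\bibitem{NY} A.~S. Nemirovsky, D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{PY} J.-S. Pang, J.-C. Yao, On a generalization of a normal map and equation, \emph{SIAM J. Control Optim.} 33 (1995).
\bibitem{Polyakov} A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, \emph{IEEE Trans. Automat. Control} 57 (2012).
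\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{SJ} G. Smith, A. Jalilzadeh, Residual feedback for transformed-state equilibrium seeking via general variational inequalities, arXiv:2609.36286.
\bibitem{Tang} J. Tangkhawiwetkul, A neural network for solving the generalized inverse mixed variational inequality problem in Hilbert spaces, \emph{AIMS Math.} 8 (2023).
\bibitem{Tran1} N.~V. Tran, Novel dynamical systems with finite-time and predefined-time stability for generalized inverse mixed variational inequality problems, arXiv:2601.08700.
\bibitem{Tran2} N.~V. Tran, A second-order dynamical system for solving generalized inverse mixed variational inequality problems, arXiv:2601.16043.
\bibitem{Tran3} N.~V. Tran, Third-order dynamical systems for generalized inverse mixed variational inequality problems, arXiv:2602.11817.
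\bibitem{ZHZ} J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, \emph{Math. Program.} 194 (2022).
\end{thebibliography}

\end{document}
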